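# When Is Matching Necessary? Two Converse Theorems for Correlated Jamming in Regular Joint Source-Channel Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite-alphabet i.i.d. source is sent over a memoryless channel while a jammer reads the whole codeword. Budkuley, Dey and Prabhakaran gave matching conditions under which uncoded transmission and i.i.d. jamming form a Nash equilibrium of the distortion game. We prove two converses that cover arbitrary codes and approximate equilibria. Both concern regular systems, which are defined by positivity and linear independence conditions on the jammed channel and the backward test channel.

Under an average jamming cost, an i.i.d. jammer that can slightly raise and lower the noise level belongs to approximate equilibria at large blocklengths if and only if the system is matched. Under a balanced per-block cost, with a jammer that writes the channel output and a user without a key, approximate equilibria of any kind exist at large blocklengths if and only if the system is matched. Otherwise the upper and lower values of this second game stay a constant apart.

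## I. Introduction

We ask which joint source-channel systems admit an equilibrium against a correlated jammer. Without jamming, separation attains the optimal distortion for every source and channel, at the price of long codes. Gastpar, Rimoldi and Vetterli [1] described the *matched* systems, in which an uncoded scheme attains it. For a class of discrete systems, they also showed that an exactly optimal code of finite length exists only if one of length one does [2].

Başar [3] found an uncoded equilibrium for a Gaussian source and channel with a jammer that sees the channel input. Budkuley, Dey and Prabhakaran [4] extended the conditions of [1] to such jammers. Their main theorem gives sufficient conditions for uncoded transmission and i.i.d. jamming to form an equilibrium. It leaves open whether long codes give equilibria, at least approximately, when the conditions fail.

Later work shows that they can if the jammer is kept ignorant. Vora and Kulkarni [5] proved asymptotic minimax theorems without matching for a jammer that does not see the codeword. A shared key serves the same purpose against a distortion-constrained attacker [6]. In the other direction, Kochman, Mazumdar and Polyanskiy [7] showed that separation fails under worst-case errors, and gave bounds for the binary Hamming problem. Kochman, Ordentlich and Polyanskiy [8], building on [9], showed that a binary symmetric system with bandwidth expansion cannot be optimal at two nearby noise levels.

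We show that for regular finite-alphabet systems (Section II), single-letter matching is the exact dividing line in two games. The first is the game of [4], with a jammer able to vary the noise level. There, matching is necessary for i.i.d. jamming to be even asymptotically an equilibrium strategy. In the second game, the jammer writes the output under a balanced per-block cost and the user has no key. There, matching is necessary for any asymptotic equilibrium to exist. Both results rest on a structural property of all asymptotically optimal codes for a regular system (Proposition 6).

Section II sets up the games, and Section III states and proves the theorems. Section IV gives examples. Sections V and VI discuss the hypotheses and conclude.

## II. System Model and Problem Statement

### A. The Communication Setup

All alphabets are finite and logarithms are natural. The source has pmf $p>0$ on $\mathcal S$, the reproduction alphabet is $\mathcal Z$, and the distortion $d$ is finite. The channel is $p_{Y|X,J}$. The user and jammer costs are $\rho_X(x)$ and $\rho_J(j|x)$.

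A user strategy $\pi$ is a random pair of maps $f:\mathcal S^n\to\mathcal X^n$ and $g:\mathcal Y^n\to\mathcal Z^n$ with $\mathbb E\sum_k\rho_X(X_k)\le nP_U$. The pair is independent of the source, and its realization is hidden from the jammer. The strategy is *keyless* if $f$ and $g$ are independent. A jammer strategy $\lambda$ is a conditional law of $J^n$ given $X^n$. The expected per-letter distortion is $\mathsf D(\pi,\lambda)$.

An i.i.d. jammer $q(j|x)$ induces the channel $W_q(y|x)=\sum_j q(j|x)p_{Y|X,J}(y|x,j)$. Fix $q$ and write $W=W_q$. Let $C$ be the capacity of $W$ at cost $P_U$, let $p_X$ achieve it, and put $Q=p_XW$.

Let $R(\cdot)$ be the rate-distortion function, and assume $0<C<R(D_{\min})$. Define $D^*$ by $R(D^*)=C$. Put $\beta=-R'(D^*)$, and let $p_Z$ be an optimal reproduction pmf. Set

$$V(s|z)=\frac{p(s)e^{-\beta d(s,z)}}{\sum_{z'}p_Z(z')e^{-\beta d(s,z')}},\qquad \imath(x,y)=\log\frac{W(y|x)}{Q(y)},\qquad \jmath(s,z)=\log\frac{V(s|z)}{p(s)}.\tag{1}$$

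The Kuhn–Tucker conditions [10] give $\sum_sV(s|z)\le1$, with equality on a set $\mathcal Z_0$ containing the support of $p_Z$. We extend $\imath$ and $\jmath$ to blocks by summation. Then

$$\mathbb E\,\jmath(S^n,Z^n)=nC-\beta n(\mathsf D-D^*),\qquad \mathbb E\,\imath(X^n,Y^n)\le nC.\tag{2}$$

The identity holds for all strategies. The inequality holds when $Y^n$ is the output of $W^n$.

**Definition (regular system).** The system is *regular* at $q$ if $0<C<R(D_{\min})$ and:

- **(R1)** $W>0$, $p_X>0$, and the rows of $W$ are linearly independent;
- **(R2)** the pmfs $V(\cdot|z)$, $z\in\mathcal Z_0$, are linearly independent.

Condition (R2) always holds for Hamming distortion.

### B. The Problem Statement

A feasible pair $(\pi,\lambda)$ is an *$\epsilon$-equilibrium* if neither player gains more than $\epsilon$ by a deviation that meets that player's own constraint.

In the **average game**, which is that of [4], all user strategies are allowed. The jammer must satisfy $\mathbb E\sum_k\rho_J(J_k|X_k)\le nP_J$ against the user's strategy. For this game we assume that the jammer can vary the noise level:

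- **(N)** $q=(q_++q_-)/2$ for i.i.d. jammers with $W_{q_\pm}=W(I\pm M)$, where the matrix $M$ has positive off-diagonal entries and zero row sums.

For $|t|\le1$ put $q_t=q+t(q_+-q)$. The *two-level jammer* $\lambda_t$ tosses one fair coin and uses $q_t$ or $q_{-t}$ for the whole block. Its expected cost always equals that of $q$.

In the **block game** the user is keyless and $Y=J$. The jammer must choose its output from
$$\mathcal A(x^n)=\Big\{y^n:\sum_k\rho_J(y_k|x_k)\le nP_J\Big\}.$$
For this game we assume that the cost is *balanced*:

- **(B)** $\sum_yW(y|x)\rho_J(y|x)=P_J>\min_y\rho_J(y|x)$ for every $x$.

The upper and lower values of the block game are $\overline v_n=\inf_\pi\sup_\lambda\mathsf D$ and $\underline v_n=\sup_\lambda\inf_\pi\mathsf D$.

## III. The Main Result

We call the system *matched* if the following two conditions hold.

- **(M1)** There are maps $f_1:\mathcal S\to\mathcal X$ and $g_1:\mathcal Y\to\mathcal Z_0$ with $\imath(f_1(s),y)=\jmath(s,g_1(y))$ for all $s,y$.
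- **(M2)** $q$ is a minimizer of $I(p_X,W_{q'})$ among the $q'$ whose cost under $p_X$ is at most $P_J$.

**Theorem 1 (average game).** *Let the system be regular at $q$ and satisfy (N). The following are equivalent.*

1. *(M1) and (M2) hold.*
2. *A deterministic uncoded scheme and $q$ form a Nash equilibrium at every blocklength.*
3. *For some sequences $n\to\infty$ and $\epsilon_n\to0$, there are user strategies that form $\epsilon_n$-equilibria with $q$.*

*Moreover, if (M1) fails, there is $\gamma>0$ such that every user strategy of every length has $\max_{0\le t\le1}\mathsf D(\pi,\lambda_t)\ge D^*+\gamma$.*

**Theorem 2 (block game).** *Let the system be regular at $q$ and satisfy (B) and (M2). Then $\underline v_n\to D^*$.*

1. *If (M1) holds, then $\overline v_n\to D^*$, and an uncoded scheme belongs to $\epsilon_n$-equilibria with $\epsilon_n\to0$.*
2. *If (M1) fails, then $\liminf\overline v_n>D^*$. Hence, for some $\epsilon>0$ and all large $n$, the game has no $\epsilon$-equilibrium.*

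The proof has five parts. Part A collects tools. Part B shows that an optimal encoder has a sparse additive description, which may depend on the channel output. Part C shows that a description carrying only $o(n)$ information forces (M1). Parts D and E use the jammer to obtain such a description in the two games.

### Part A: Tools

From now on $S,X,Y,Z$ denote blocks. Source positions are indexed by $a$ and channel positions by $k$. We work along a sequence $n\to\infty$ and pass to subsequences freely. The constants $c,K>0$ do not depend on $n$.

We write $U\approx U'$ if $\mathbb E\,d_H(U,U')=o(n)$, where $d_H$ is Hamming distance. "Almost all" means that the expected number of exceptions is $o(n)$. We use four standard facts.

- **(F1)** If $U\approx U'$, then $H(U|U')=o(n)$, by Fano's inequality.
- **(F2)** If $\nu$ is a product pmf, then any $\mu$ can be coupled with $\nu$ so that $\mathbb E\,d_H\le\sqrt{nD(\mu\|\nu)/2}$ (Marton [11]).
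- **(F3)** $D(\mu\|\nu)+D(\mu\|\nu')\ge-2\log\sum\sqrt{\nu\nu'}$. For product pmfs, the right side is at least the sum of the squared total variation distances between their factors.
- **(F4)** Let $m_n$ be measures on $[0,\infty)$ of bounded mass. Along a subsequence, every sufficiently slow $R_n\to\infty$ satisfies $\lim_{R\to\infty}\limsup_n m_n((R,R_n])=0$. To see this, make $m_n([0,R])$ converge for each integer $R$.

Write $V^n_z=V^n(\cdot|z)$. The definition of $\mathcal Z_0$, together with (F3) and (R2), gives for every pmf $\mu$

$$D(\mu\|V^n_z)\ge c\,|\{a:z_a\notin\mathcal Z_0\}|,\qquad D(\mu\|V^n_z)+D(\mu\|V^n_{z'})\ge c\,d_H(z,z').\tag{3}$$

Fix letters $y_0$ and $s_0$, and put
$$\alpha(x)=\big(\imath(x,y)-\imath(x,y_0)\big)_{y\in\mathcal Y},\qquad \psi(z)=\big(\jmath(s,z)-\jmath(s_0,z)\big)_{s\in\mathcal S}.$$
These maps are injective on $\mathcal X$ and $\mathcal Z_0$ respectively. We apply them to blocks letter by letter.

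A function is *additive* if it is a sum of functions of single coordinates. An encoder $G$ is called additive if $\alpha(G_k(s))=\sum_ah_{ak}(s_a)$ for all $k$. Its bipartite graph has an edge $a\sim k$ when $h_{ak}$ is not constant. Finite nonempty sets in a real vector space satisfy $|E+F|\ge|E|+|F|-1$, so $\deg k<|\mathcal X|$. Additive decoders into $\mathcal Z_0^n$ are defined in the same way, using $\psi$.

A sequence of possibly random additive maps is *sparse* if

$$\lim_{R\to\infty}\limsup_n\frac1n\,\mathbb E\sum_v(\deg v-R)_+=0,\tag{4}$$

where $v$ runs over all vertices. Condition (4) is preserved under the union of two graphs, and it has two consequences.

First, any $o(n)$ vertices meet only $o(n)$ edges.

Second, let $\mathcal B$ be a random set of vertices whose expected size is not $o(n)$. Along a subsequence and for some fixed $R$, it contains a *packing* $\mathcal B'$. By this we mean a set of expected size at least $cn$ whose members are more than 10 apart and see only degrees at most $R$ within distance 10. To construct it, discard the vertices near a degree above $R$, which are few by (4), and then choose greedily. Up to relabeling, the map has only finitely many possible forms near a member of $\mathcal B'$.

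The first lemma is a qualitative variant of the Friedgut–Kalai–Naor theorem [12].

**Lemma 3.** *Fix a finite set $F\subset\mathbb R^m$, a finite alphabet, and $c,\delta>0$. There is $\eta>0$ with the following property. Let $U_1,\dots,U_n$ be independent, with all letter probabilities at least $c$. If $\ell$ is additive and $\Pr\{\operatorname{dist}(\ell(U),F)>\eta\}\le\eta$, then some additive $F$-valued $\ell'$ satisfies $\Pr\{|\ell(U)-\ell'(U)|>\delta\}\le\delta$.*

*Proof.* Take counterexamples $\ell=\sum_a\ell_a$ with $\eta\to0$, padded with zero terms so that $n>r:=|F|$. Order the terms by decreasing oscillation. Shift constants so that $\ell_1,\dots,\ell_r$ vanish at a fixed letter, and put $\xi=\sum_{a>r}\ell_a(U_a)$.

With probability at least $1-\eta c^{-r}$, the point $\xi+\sum_{a\le r}\ell_a(u_a)$ is within $\eta$ of $F$ for every $u_1,\dots,u_r$. So $\ell_1,\dots,\ell_r$ converge along a subsequence, and a translate of the sumset of their limiting ranges lies in $F$. If all $r$ limits were nonconstant, this sumset would have more than $|F|$ points. Hence the oscillations of the terms of $\xi$ tend to zero uniformly.

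If a coordinate of $\xi$ had variance bounded away from zero, the Berry–Esseen theorem would prevent $\xi$ from concentrating near $F$. So $\xi$ tends in probability to a constant $\xi_0$ along a subsequence. Then $\ell'=\xi_0+\sum_{a\le r}\lim\ell_a$ is $F$-valued and approximates $\ell$, a contradiction. ∎

**Lemma 4.** *Let $U$ be $S$ or $Y$. Let $\Theta$ determine a graph satisfying (4) and, for each vertex, a condition on the coordinates of $U$ within distance 4 of it. Suppose $\mathbb E\,D(P_{U|\Theta}\|\nu_\Theta)=o(n)$, where $\nu_\Theta$ gives every letter at a position $v$ probability at least $c^{1+\deg v}$ conditionally on the other positions. If $U$ satisfies almost all the conditions, then almost all of them hold identically.*

*Proof.* Otherwise take a packing $\mathcal B'$ of conditions that can fail, and let $N$ count those that do fail. Under $\nu_\Theta$, $N$ dominates a binomial variable with parameters $|\mathcal B'|$ and some $c'>0$. The variational formula for divergence gives
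$$\mathbb EN\ge-\mathbb E\log\mathbb E_{\nu_\Theta}e^{-N}-o(n)\ge c''n,$$
a contradiction. ∎

The last tool is a discrete relative of the Darmois–Skitovich theorem.

**Lemma 5.** *Consider finitely many independent, finitely supported random vectors, each divided into the same blocks of coordinates. If the blocks of their sum are mutually independent, then so are the blocks of each summand.*

*Proof.* In each block, the supports generate a free abelian group of finite rank. The generating functions are therefore Laurent polynomials, with separate variables for each block. The generating function of the sum is a product of one factor per block. By unique factorization, each of its divisors has the same form. ∎

### Part B: The structure of optimal codes

For deterministic maps $f$ and $g$, define
$$P_f(s,y)=p^n(s)W^n(y|f(s)),\qquad P'_g(s,y)=Q^n(y)V^n(s|g(y)).$$
Their log-ratio is $L(s,y)=\imath(f(s),y)-\jmath(s,g(y))$. For every law $\mu$,

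$$\mathbb E_\mu L=D(\mu\|P'_g)-D(\mu\|P_f)\ge-D(\mu\|P_f).\tag{5}$$

Call a sequence $(f,g)$ *optimal* if $g$ maps into $\mathcal Z_0^n$ and $D(P_f\|P'_g)=o(n)$. This implies $D(P_Y\|Q^n)=o(n)$. The latter bound alone makes the type of $Y$ tend to $Q$ in probability. By (R1), the type of $X$ then tends to $p_X$.

Write $W_\theta=(1-\theta)W+\theta Q$.

**Proposition 6.** *Let the system be regular, let $(f,g)$ be optimal, and let $(S,Y)\sim P_f$. Along a subsequence there is a random variable $\Gamma$ that determines $Y$ and a sparse encoder $G^\Gamma$, and satisfies*
$$H(\Gamma|Y)=o(n),\qquad G^\Gamma(S)\approx f(S).$$

*Proof. Step 1: a linear relation.* Choose $\tau\to0$ with $D(P_f\|P'_g)\le\tau^2n$, and put $X=f(S)$. The *free dynamics* redraws each output coordinate from $Q$ at rate one. Let $\mathsf N_t$ be its semigroup.

Start from $Y(0)\sim W^n_\theta(\cdot|X)$ with $\theta=1-e^\tau<0$. This is a valid channel because $W>0$. After time $\tau$, the free dynamics yields the law $P_f$.

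Let $u_t=\mathsf N_{\tau-t}L$, where the semigroup acts on $y$. Let $\partial_{kb}$ denote the change in a function when $y_k$ is replaced by $b$. Run a controlled chain $Y(t)$ that makes this replacement at rate
$$Q(b)\big(1-\sqrt\tau\,\operatorname{sgn}\partial_{kb}u_t(S,y)\big).$$
The backward equation gives
$$\frac{d}{dt}\mathbb E\,u_t(S,Y(t))=-\sqrt\tau\;\mathbb E\sum_{k,b}Q(b)\,|\partial_{kb}u_t(S,Y(t))|.$$

At $t=0$ the expectation of $u_t$ is at most $\tau^2n$. Since $r\log r-r+1\le(r-1)^2$, the controlled path law has divergence at most $\tau^2n$ from the free one. By (5), the expectation at $t=\tau$ is therefore at least $-\tau^2n$. So there is $t\le\tau/2$ for which $T=Y(t)$ satisfies

$$\mathbb E\sum_{k,b}|\partial_{kb}u_t(S,T)|\le K\sqrt\tau\,n,\qquad \mathbb E\,u_t(S,T)\le\tau^2n.\tag{6}$$

Let $\Phi(S)$ be the vector of indicators $\mathbf 1\{S_a=s\}$. Define a matrix $A$, depending on $T$, by
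$$A_{kb,as}=(\partial_{kb}-\partial_{ky_0})\,\mathsf N_{\tau-t}\big[\jmath(s,g_a(\cdot))\big](T).$$
Then
$$(\partial_{kb}-\partial_{ky_0})u_t(S,T)=e^{t-\tau}\alpha(X_k)_b-(A\Phi(S))_{kb},$$
so (6) gives $\mathbb E\|\alpha(X)-A\Phi(S)\|_1=o(n)$.

Realize $Y$ by a separate free run from $Y(0)$. Then $T\approx Y$, and hence $H(T|Y)=o(n)$.

*Step 2: the Frobenius bound $\mathbb E\|A\|_F^2\le Kn$.* Let $Y^*$ be a free continuation of $T$ for time $\tau-t$. At time $t$, the free channel is within a factor $1+O(\tau)$ of $W$ in each letter. Hence $D(P_{S,T}\|P_f)\le K\tau n$, which gives $I(S;T)\le\mathbb E\,\imath(X,T)+K\tau n$. Using (6),
$$\mathbb E\,D(P_{S|T}\|V^n_{g(Y^*)})=I(S;T)-\mathbb E\,\imath(X,Y^*)+\mathbb E\,u_t(S,T)\le K\tau n.$$
Apply (3) to two independent continuations. Their decoded blocks differ in at most $K\tau n$ places on average, so
$$\sum_{a,s}\mathbb E\operatorname{Var}\big(\jmath(s,g_a(Y^*))\mid T\big)\le K\tau n.$$

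Given $T$, the coordinates of $Y^*$ are independent. Each equals $T_k$ with probability at least $1/2$, and equals any other letter with probability at least $c\tau$. Therefore every function $F$ satisfies
$$\operatorname{Var}(F(Y^*)|T)\ge\sum_k\operatorname{Var}\big(\mathbb E[F(Y^*)|Y^*_k,T]\mid T\big)\ge c\tau\sum_{k,b}\big(\partial_{kb}\mathsf N_{\tau-t}F(T)\big)^2.$$
The last two displays prove the bound.

*Step 3: removing large singular values.* Let $\sigma_i$ and $v_i$ be the singular values and right singular vectors of $A$. Let $A_I$ be the part of $A$ with singular values in $I$. Put
$$\eta_n=\tfrac1n\,\mathbb E\,D(P_{S|Y,T}\|V^n_{g(Y)}),$$
which tends to zero by optimality and Step 1. By (F4), choose $R_n\to\infty$ such that

$$R_n^2\sqrt{\eta_n}\to0,\qquad \lim_{R\to\infty}\limsup_n\tfrac1n\mathbb E\|A_{(R,R_n]}\|_F^2=0.\tag{7}$$

Let $T'$ list the integers $\lfloor\sigma_i\langle v_i,\Phi(S)\rangle\rfloor$ for $\sigma_i>R_n$. Its length $r$ satisfies $\mathbb Er\le Kn/R_n^2$, and Cauchy–Schwarz gives $\mathbb E\|T'\|_1\le Kn$. Comparison with a two-sided geometric law gives
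$$H(T'|Y,T)\le\mathbb E\|T'\|_1/R_n+\mathbb Er\,\log(1+2R_n)=o(n).$$

Set $\Gamma=(Y,T,T')$. It determines a vector $w$ with $\|w-A_{(R_n,\infty)}\Phi(S)\|_2^2\le r$. The additive function $\ell(s)=w+A_{[0,R_n]}\Phi(s)$ thus satisfies $\mathbb E\|\alpha(X)-\ell(S)\|_1=o(n)$.

By (F2), couple $S$ with $S'\approx S$, where $S'$ has law $V^n_{g(Y)}$ given $\Gamma$. Couple it also with $S''$, which has this law given $(Y,T)$ and satisfies $\mathbb E\,d_H(S,S'')\le n\sqrt{\eta_n}$. For fixed $R$, the difference $\ell(S)-\ell(S')$ equals
$$A_{[0,R]}\big(\Phi(S)-\Phi(S')\big)+A_{(R,R_n]}\big(\Phi(S)-\Phi(S'')\big)+A_{(R,R_n]}\big(\Phi(S'')-\Phi(S')\big).$$
The first two terms have mean square $o(n)$. The third has mean square at most $4\mathbb E\|A_{(R,R_n]}\|_F^2$, because $S'$ and $S''$ have the same product law given $(Y,T)$. By (7),
$$\mathbb E\|\alpha(X)-\ell(S')\|_1=o(n).$$

*Step 4: rounding.* Conditionally on $\Gamma$, apply Lemma 3 to each component $\ell_k$, with $F=\alpha(\mathcal X)$ and $\delta\to0$ slowly. This defines $G_k$ for almost all $k$. Make the remaining $G_k$ constant. Then $G$ is additive and $G(S')\approx X$.

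Suppose $a\sim k$. For small $\delta$, some choice of the other coordinates makes $|\ell_k-\alpha(G_k)|\le\delta$ for every value of $s_a$. So the term of $\ell_k$ that depends on $s_a$ has oscillation at least $c$. Thus $\deg a$ is at most $K$ times the squared norm of the columns $(a,\cdot)$ of $A_{[0,R_n]}$. Each column of $A_{[0,R]}$ has norm at most $R$, so
$$\sum_a(\deg a-KR^2)_+\le K\|A_{(R,R_n]}\|_F^2.$$
By (7), $G$ is sparse. Sparsity and $S\approx S'$ give $G(S)\approx G(S')\approx X$. ∎

**Lemma 7.** *In the setting of Proposition 6:*

*(a) If $\Gamma$ and $\Gamma'$ are conditionally independent copies given $S$, then $G^\Gamma_k=G^{\Gamma'}_k$ as functions for almost all $k$.*

*(b) The squared distance in $L^2(W^n(\cdot|X))$ from $\psi\circ g$ to the additive functions has expectation $o(n)$.*

*Proof.* Write $G,Y,Z=g(Y)$ for the objects attached to $\Gamma$, and add primes for $\Gamma'$. Define
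$$\nu(s)\propto V^n(s|Z)W^n(Y'|G(s)),\qquad \nu'(s)\propto V^n(s|Z')W^n(Y|G'(s)).$$
Given $\Gamma$, the law of $(S,Y')$ has expected divergence $o(n)$ from $V^n(s|Z)W^n(y'|G(s))$, since $G(S)\approx X$. The chain rule and $H(\Gamma'|Y')=o(n)$ give $\mathbb E\,D(P_{S|\Gamma,\Gamma'}\|\nu)=o(n)$. By symmetry, the same holds for $\nu'$.

The equations $G_k(s)=G'_k(s)$ hold at $s=S$ for almost all $k$. Lemma 4, with reference law $\nu$, proves (a).

For (b), consider the source positions $a$ at all of whose neighbors $G$ and $G'$ agree. These are almost all positions. As a function of $s_a$, and up to a constant, $\log(\nu'/\nu)$ equals

$$\jmath(s_a,Z'_a)-\jmath(s_a,Z_a)-\sum_{k\sim a}\big[h_{ak}(s_a)_{Y'_k}-h_{ak}(s_a)_{Y_k}\big].\tag{8}$$

This function is constant for almost all $a$. Otherwise, take a packing of exceptions and condition on $S$ outside it. Both $\nu$ and $\nu'$ become products, and by finiteness their corresponding factors are at distance at least $c$. This contradicts (F3).

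When (8) is constant, it expresses $\psi(g_a(Y'))$ as an additive function of $Y'$. That function is determined by $\Gamma$ and bounded by $K(1+\deg a)$. Given $(S,\Gamma)$, the law of $Y'$ is $W^n(\cdot|X)$. So the positions of degree at most $R$ contribute $o(n)$ to the distance in (b), and the others contribute at most $Kn/R$. Let $R\to\infty$. ∎

### Part C: A sparse description forces matching

**Proposition 8.** *Let the system be regular. Let $(\mu,G,g)$ be a random triple consisting of a law on $\mathcal S^n\times\mathcal Y^n$, an encoder, and a decoder into $\mathcal Z_0^n$. Suppose that*
$$\mathbb E\big[D(\mu\|P_G)+D(\mu\|P'_g)\big]=o(n).$$
*If $G$ or $g$ is sparse, then (M1) holds.*

*Proof.* The argument uses only the positivity and linear independence of the rows of $W$ and $V$, and the relations $p_XW=Q$ and $p_ZV=p$. These are symmetric in source and channel, so we may assume that $G$ is sparse. Independence statements below refer to $P_G$, for a fixed value of the triple. Put $X=G(S)$ and $U_{ak}=h_{ak}(S_a)$.

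*Step 1: the edge variables are independent.* Attach the channel set $\Lambda=\{k\}$ to each vertex $k$, and $\Lambda=\{k:k\sim a\}$ to each vertex $a$. For almost all vertices, $Y_\Lambda$ has law exactly $Q^\Lambda$ under $P_G$. Otherwise, take a packing of exceptions. Its blocks $Y_\Lambda$ are independent under both $P_G$ and $Q^n$, and the two laws of each block are at distance at least $c$. This contradicts (F3), applied to $\mu_Y$.

At the nonexceptional vertices, linear independence gives $X_\Lambda\sim p_X^\Lambda$. The vector $(\alpha(X_k))_{k\sim a}$ is a sum of independent vectors, one for each source position. By Lemma 5, the variables $(U_{ak})_{k\sim a}$ are independent for almost all $a$.

Make $G_k$ constant whenever $k$ is adjacent to an exceptional $a$. This changes $o(n)$ components and preserves the hypotheses. All the $U_{ak}$ are now independent, and hence so are all the $Y_k$.

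*Step 2: the posteriors are backward test channels.* Attach the source set $\Lambda=\{a\}$ to each vertex $a$, and $\Lambda=\{a:a\sim k\}$ to each vertex $k$. By Step 1, the posterior of $S_\Lambda$ under $P_G$ depends only on the outputs adjacent to $\Lambda$. Moreover, the blocks $S_\Lambda$ of a packing are conditionally independent given $Y$.

Apply (F3) to $\mu_{S|Y}$ as in Step 1. It shows that, for $Y\sim\mu_Y$, almost all these posteriors equal $V^\Lambda(\cdot|g(Y)_\Lambda)$. Lemma 4, with reference law $Q^n$, then shows that for almost all vertices and for *every* $y$, the posterior has the form $V^\Lambda(\cdot|z)$ with $z\in\mathcal Z_0^\Lambda$.

Call this $z$, as a function of $Y$, $Z_\Lambda$. The posteriors average to $p^\Lambda$, so linear independence gives $Z_\Lambda\sim p_Z^\Lambda$.

*Step 3: factorization.* Define
$$r_{ak}(s,y)=\frac{P_G(Y_k=y\mid U_{ak}=h_{ak}(s))}{P_G(Y_k=y)}.$$
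These ratios are bounded away from $0$ and $\infty$. For almost all $a$, Steps 1 and 2 give

$$e^{\jmath(s,Z_a)}=\prod_{k\sim a}r_{ak}(s,Y_k).\tag{9}$$

For almost all $k$, the variables $(U_{ak})_{a\sim k}$ are independent both unconditionally and given $Y_k$. Hence

$$e^{\imath(X_k,y)}=\prod_{a\sim k}r_{ak}(S_a,y).\tag{10}$$

For such $k$, the $(Z_a)_{a\sim k}$ are independent, and (9) holds for each of them. By (9), the vector $(\jmath(\cdot,Z_a))_{a\sim k}$ is a sum of independent vectors, one for each channel position. Lemma 5 shows that the random functions $r_{ak}(\cdot,Y_k)$, $a\sim k$, are independent.

*Step 4: counting edges twice.* Fix a finite matrix $(m_{uv})$ of nonnegative integers. For a positive kernel $r$ with given laws for its two arguments, put
$$\chi(r)=\log\mathbb E\prod_{u,v}r(\xi_u,\xi'_v)^{m_{uv}},$$
where all the $\xi_u$ and $\xi'_v$ are independent samples from these laws. Use the laws $(p_X,Q)$ for $e^\imath$, the laws $(p,p_Z)$ for $e^\jmath$, and the laws $(p,P_{Y_k})$ for $r_{ak}$.

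Equations (9) and (10), with the independence established above, give
$$\chi(e^\jmath)=\sum_{k\sim a}\chi(r_{ak}),\qquad \chi(e^\imath)=\sum_{a\sim k}\chi(r_{ak})$$
for almost all $a$ and almost all $k$ respectively. Each summand is bounded, and the exceptional vertices meet $o(n)$ edges. Summing gives $n\chi(e^\jmath)=n\chi(e^\imath)+o(n)$, so $\chi(e^\jmath)=\chi(e^\imath)$.

Take independent single-letter samples $X^u\sim p_X$, $Y^v\sim Q$, $S^u\sim p$ and $Z^v\sim p_Z$ for $u,v\le l$. The arrays $(e^{\imath(X^u,Y^v)})$ and $(e^{\jmath(S^u,Z^v)})$ are bounded and have the same moments. They can therefore be coupled to be equal.

For large $l$, some outcome of this coupling contains every $s$ as some $S^{u(s)}$ and every $y$ as some $Y^{v(y)}$. The maps $f_1(s)=X^{u(s)}$ and $g_1(y)=Z^{v(y)}$ satisfy (M1). ∎

### Part D: Proof of Theorem 1

*Statement 1 implies statement 2.* Condition (M1) says that $p(s)W(y|f_1(s))=Q(y)V(s|g_1(y))$. Summing over $s$ and using (R1) gives $f_1(S_a)\sim p_X$, so the uncoded scheme is feasible.

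Take any feasible jammer, and let $q'$ be the time average of the laws of $J_k$ given $X_k$. By (2) and (M1),
$$\beta(D^*-\mathsf D)=\sum_{x,y}p_X(x)\big(W_{q'}(y|x)-W(y|x)\big)\imath(x,y).$$
The right side is the derivative of the mutual information at $q$ in the direction $q'-q$. It is nonnegative by (M2), and it vanishes for $q'=q$. Against $q$, Shannon's converse shows that no user strategy does better than $D^*$. This proves statement 2, which clearly implies statement 3.

*The gap.* Suppose there are user strategies with $\max_t\mathsf D(\pi,\lambda_t)\le D^*+\epsilon$, where $\epsilon\downarrow0$. We prove (M1). Concatenating independent copies does not change these distortions, so we may assume $n\to\infty$.

For a realization $(f,g)$, let $P^t$ be the law of $(S,Y)$ under $q_t$. We have $D(P^t\|P_f)\le Kt^2n$, and $\mathbb E\,\imath(X,Y)$ is affine in $t$. So (2) and (5) give
$$\mathbb E\big[D(P^t\|P'_g)+D(P^{-t}\|P'_g)\big]\le(2\beta\epsilon+Kt^2)n.$$
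It follows that the nonnegative variable
$$\frac{D(P_f\|P'_g)}{\epsilon n}+\sum_t\frac{D(P^{-t}_Y\|Q^n)}{t^{3/2}n}$$
has bounded mean, where $t$ runs over the powers of $1/2$ that are at least $\sqrt\epsilon$. Fix realizations on which it is bounded. By (3), replacing decoder letters outside $\mathcal Z_0$ changes $o(n)$ letters on average. We obtain an optimal sequence such that, for each fixed $t=2^{-i}$, eventually $D(P_Y^{-t}\|Q^n)\le Kt^{3/2}n$.

Fix a small such $t$. Let $Y^-$ be the output under $q_{-t}$, and put $Q^-=Q(I-tM)$. The average marginal of $Y^-$ tends to $Q^-$, so also
$$D(P_{Y^-}\|(Q^-)^n)\le Kt^{3/2}n+o(n).$$

The output $Y$ is obtained by passing $Y^-$ through the stochastic matrix $(I-tM)^{-1}$, all of whose entries are at least $ct$. This channel can be realized by first erasing each letter with probability $ct$. By Shearer's inequality, such erasures multiply divergence from a product law by at most $1-ct$. Thus every Markov chain $\Theta-S-Y$ satisfies

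$$\begin{aligned}I(\Theta;Y)&\le(1-ct)\,\mathbb E\,D(P_{Y^-|\Theta}\|(Q^-)^n)\\&\le(1-ct)I(\Theta;S)+Kt^{3/2}n+o(n).\end{aligned}\tag{11}$$

Take $\Gamma$ from Proposition 6. Form the Markov chain $\Gamma_0,S^{(1)},\Gamma_1,S^{(2)},\dots$ in which each adjacent pair has the law of $(S,\Gamma)$. Let $Y^{(m)}$ be the output contained in $\Gamma_m$, and put $I_m=I(\Gamma_0;S^{(m)})$.

We have $I_{m+1}\le I(\Gamma_0;Y^{(m)})+o(n)$. Iterating (11) gives
$$\limsup_nI_m/n\le K(1-ct)^{m-1}+K\sqrt t.$$
The sequence $I_m$ is nonincreasing and $t$ is arbitrarily small. Hence $I_m=o(n)$ whenever $m=m_n\to\infty$. If $m_n$ grows slowly enough, Lemma 7(a) also gives $G^{\Gamma_0}(S^{(m)})\approx f(S^{(m)})$.

Let $\mu$ be the law of $(S^{(m)},Y^{(m)})$ given $\Gamma_0$. Its expected divergences from $P_{G^{\Gamma_0}}$ and from $P'_g$ are both $I_m+o(n)$. Proposition 8 gives (M1).

*Statement 3 implies statement 1.* The user could deviate to a separation scheme, so $\mathsf D(\pi,q)\le D^*+o(1)$. Every $\lambda_t$ is a feasible deviation for the jammer, so the argument just given proves (M1). Its first estimate, at $t=0$, also shows that the average input pmf $\bar p$ tends to $p_X$. Hence $q$ is feasible under $p_X$.

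Suppose that some $q'$, feasible under $p_X$, has $I(p_X,W_{q'})<C$. Put
$$q''(\cdot|x)=q(\cdot|x)+\frac{p_X(x)}{2\bar p(x)}\big(q'(\cdot|x)-q(\cdot|x)\big).$$
If $q$ has cost exactly $P_J$ under $p_X$, then $q''$ costs no more than $q$ under $\bar p$. Otherwise the cost of $q''$ tends to a limit below $P_J$. In both cases $q''$ is feasible for large $n$.

By convexity, $\lim I(\bar p,W_{q''})<C$. Shannon's converse then gives $\mathsf D(\pi,q'')\ge D^*+c$, a contradiction. So (M2) holds. ∎

### Part E: Proof of Theorem 2

*The lower value.* Given a keyless strategy, let $Y$ be a fictitious output of $W^n$. Call $Y'$ a *legal neighbor* if it is jointly distributed with $(X,Y)$, lies in $\mathcal A(X)$, and satisfies $Y'\approx Y$. The jammer can generate any legal neighbor from $X$.

Let $Y^\circ$ be a nearest point to $Y$ in $\mathcal A(X)$, chosen by a fixed rule. By (B), the excess cost of $Y$ has mean $O(\sqrt n)$. It can be removed by changing proportionally many letters to cheapest ones. Thus $Y^\circ$ is a legal neighbor, uniformly over user strategies.

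Take two legal neighbors $Y'$ and $Y''$, and attach the source so that $S-X-(Y,Y',Y'')$ is a Markov chain. Let $Z'$ and $Z''$ be the decoder outputs, produced with independent decoder randomness. By (F1), (2) and $I(X;Y)=\mathbb E\,\imath(X,Y)-D(P_Y\|Q^n)$,

$$\mathbb E\,D(P_{S|Y,Y',Y''}\|V^n_{Z'})+D(P_Y\|Q^n)\le\beta n(\mathsf D'-D^*)+o(n),\tag{12}$$

where $\mathsf D'$ is the distortion caused by $Y'$. In particular, the jammer $Y^\circ$ shows that $\underline v_n\ge D^*-o(1)$.

The reverse bound is the random coding argument of [6]. Since $W>0$, (M2) gives $\imath(x,y)=b(x)-\eta\rho_J(y|x)$ for some function $b$ and some $\eta\ge0$. By (B), every $y\in\mathcal A(x)$ therefore has $\imath(x,y)\ge\sum_kD(W(\cdot|x_k)\|Q)$.

Draw codewords uniformly from a feasible type that tends to $p_X$. By Markov's inequality, an independent codeword $X'$ has $y\in\mathcal A(X')$ with probability at most $e^{-nC+o(n)}$. So against any fixed jammer, some separation code has distortion $D^*+o(1)$, uniformly in the jammer. Hence $\underline v_n\to D^*$.

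If (M1) holds, the first computation in Part D shows that the uncoded scheme guarantees $D^*$. Together with $Y^\circ$, it forms an $o(1)$-equilibrium. This proves statement 1.

For statement 2, suppose that keyless strategies guarantee $D^*+o(1)$ along a sequence $n\to\infty$. We derive (M1) in four steps.

*Step 1: all legal neighbors decode alike.* By (12) and (3), $D(P_Y\|Q^n)=o(n)$, $Z'\approx Z''$, and almost all decoded letters lie in $\mathcal Z_0$.

Let $g$ output the most likely decoded letter in each position, with letters outside $\mathcal Z_0$ replaced by a fixed letter of $\mathcal Z_0$. The case $Y'=Y''$ shows that $g(Y')\approx Z'$. Put $\zeta(X,Y)=g(Y^\circ)$. Then

$$g(Y')\approx\zeta(X,Y)\ \text{ for every legal neighbor }Y',\qquad \mathbb E\,\jmath(S,\zeta(X,Y))\ge nC-o(n).\tag{13}$$

*Step 2: the decoder is continuous.* Let $Y_\theta$ be obtained from $Y$ by redrawing each letter from $Q$ with probability $\theta$. It is an output of $W_\theta^n$.

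**Claim 9.** *There is $c_0>0$ with the following property. Let $\Omega$ contain each position independently with probability $u\le c_0\theta$. Then the law of $(\Omega,X_\Omega,Y_\theta)$ has divergence at most $D(P_Y\|Q^n)$ from its law under the input $p_X^n$.*

*Proof.* For a single letter with input pmf $p'$, the divergence is at most
$$uD(p'\|p_X)+(1-\theta)D(p'W\|Q).$$
By (R1) and Pinsker's inequality, $D(p'\|p_X)\le KD(p'W\|Q)$. So the single-letter bound holds when $Ku\le\theta$. Now replace the channel one coordinate at a time, conditioning on the other outputs. Under the reference law, this conditioning leaves the input pmf equal to $p_X$, so the chain rule proves the claim. ∎

The next claim is in the spirit of the Elias–Bassalygo argument: two codewords that fit nearby outputs can be confused within the budget.

**Claim 10.** *If two copies $(X,Y)$ and $(X',Y')$ of the input-output pair are coupled so that $Y\approx Y'$, then $\zeta(X,Y)\approx\zeta(X',Y')$.*

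*Proof.* Choose $\theta\to0$ with $\theta n\to\infty$ and $D(P_Y\|Q^n)=o(\theta n)$. Draw a third copy $(X'',Y'')$ from the conditional law of $(X,Y)$ given $Y_\theta$, independently of everything else. Then $Y''\approx Y'$. It suffices to show that $\zeta(X',Y')\approx\zeta(X'',Y'')$, since the same argument applies to $(X,Y)$.

Fix a letter $x_1$ and an output $y_1$ that is not cheapest for it. Let $B=\{k:X'_k=x_1,\ Y'_k=y_1\}$. With probability tending to one, $|B|\ge cn$.

Take an independent set $\Omega$ of density $u=c_0\theta$. By Claim 9, the law of $X''_\Omega$ given $(\Omega,Y_\theta,B)$ has expected divergence $o(un)$ from a product law that gives $x_1$ probability at least $c$ at every position. Consider the event that $|B\cap\Omega|\ge cun/2$ but at most $2c'un$ positions of $B\cap\Omega$ have $X''_k=x_1$. For small $c'$, its probability under the product law is at most $e^{-c''un}$. By data processing, its true probability tends to zero.

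The law of large numbers for $\Omega$ now shows that, with probability tending to one, $X''_k=x_1$ at no fewer than $c'n$ positions of $B$.

The cost of $Y'$ is at most $nP_J+o(n)$ in probability, relative to both $X'$ and $X''$. Changing $y_1$ to a cheapest letter at $o(n)$ of the positions just found lowers both costs to at most $nP_J$. So $(X',Y')$ and $(X'',Y'')$ have legal neighbors that coincide with probability tending to one; on the remaining event, use the nearest points. Now apply (13). ∎

For each $\theta\in[0,1]$ we have $D(P_{Y_\theta}\|Q^n)\le D(P_Y\|Q^n)$. Using (F2) twice, couple a block $\tilde Y\sim P_{Y_\theta}$ with a copy of $(X,Y)$ so that $\tilde Y\approx Y$, uniformly in $\theta$. For $\theta=0$, take $\tilde Y=Y$.

Let $g^\theta(\tilde y)$ be the coordinatewise most likely value of $\zeta(X,Y)$ given $\tilde Y=\tilde y$. Claim 10, applied to two conditionally independent copies, gives $g^\theta(\tilde Y)\approx\zeta(X,Y)$. Gluing couplings and applying Claim 10 again gives, for any sequences $\theta$ and $\theta'$,

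$$\tilde Y\sim P_{Y_\theta},\quad \tilde Y'\sim P_{Y_{\theta'}},\quad \tilde Y\approx\tilde Y'\quad\Longrightarrow\quad g^\theta(\tilde Y)\approx g^{\theta'}(\tilde Y').\tag{14}$$

Note that $P_{Y_1}=Q^n$.

*Step 3: $\psi\circ g^1$ is nearly additive under $Q^n$.* Obtain $Y_\theta^u$ from $Y_\theta$ by retransmitting each input letter through $W_\theta$ with probability $u$. Define
$$\phi_\theta(u)=\tfrac1n\,\mathbb E\big\langle\psi(g^\theta(Y_\theta)),\psi(g^\theta(Y^u_\theta))\big\rangle.$$
Define $\phi^*_\theta$ in the same way, with input law $p_X^n$ and decoder $g^1$.

The Efron–Stein decomposition, taken conditionally on the input, writes each of these functions as $\sum_lw_l(1-u)^l$. Here $w_l\ge0$ is the normalized weight at degree $l$, and $\sum_lw_l\le K$. Put
$$\Delta\phi=\phi(0)-2\phi(\tfrac12)+\phi(1)=\sum_{l\ge2}w_l(1-2^{1-l}).$$

By (2) and (13), $\mathbb E\,D(P_f\|P'_{g^0})=o(n)$, where the expectation is over the encoder. It follows that $\Delta\phi_0\to0$. Otherwise we could select encoder realizations that form an optimal sequence with $g^0$ and violate Lemma 7(b).

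Applying (14) to sequences $\theta\to0$ gives
$$\lim_{\theta\to0}\limsup_n\tfrac1n\mathbb E\,d_H\big(g^\theta(Y_\theta),g^0(Y)\big)=0.$$
The same bound holds for the retransmitted blocks. Hence $\lim_{\theta\to0}\limsup_n\Delta\phi_\theta=0$.

Now fix $\theta>0$ and $u\le c_0\theta$. The pair $(Y_\theta,Y^u_\theta)$ can be generated from the triple in Claim 9. Its law therefore has divergence $o(n)$ from the product law it has under the input $p_X^n$. By (F2) and (14), $\phi_\theta(u)-\phi^*_\theta(u)\to0$.

These differences are polynomials in $1-u$, uniformly bounded on the unit disc. By Vitali's theorem, they tend to zero at $u=1/2$ and $u=1$ as well. Thus

$$\lim_{\theta\to0}\limsup_n\Delta\phi^*_\theta=0.\tag{15}$$

Under the input $p_X^n$, retransmitting a letter is a positive semidefinite Markov kernel, reversible for $Q$. Its entries are at least $\omega=\min_{x,y}W(y|x)$, so its nontrivial eigenvalues lie in $[0,1-\omega]$.

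Expand $\psi\circ g^1$ in the product eigenbasis of $L^2(Q^n)$. A basis function of degree $l$ enters $\phi_\theta^*(u)$ with the factor $\prod_{i\le l}(1-ub_i)$, where $b_i\in[\omega,1]$. Mark each index $i$ independently with probability $b_i$, and give it one of two colors at random. By inclusion–exclusion, $\Delta$ applied to this factor is the probability that both colors contain a marked index. For $l\ge2$ this is at least $\omega^2/2$.

Degrees do not depend on $\theta$. So (15) shows that $\psi\circ g^1$ is at squared distance $o(n)$ in $L^2(Q^n)$ from an additive function.

*Step 4: a sparse decoder.* Take $\tilde Y\sim Q^n$ with $\tilde Y\approx Y$. By Lemma 3 and (14), there is an additive decoder $\hat g$ with
$$\hat g(\tilde Y)\approx g^1(\tilde Y)\approx g^0(Y).$$
Its graph has at most $|\mathcal Z|n$ edges. Apply (F4) to the measure $\frac1n\sum_k(\deg k)\,\delta_{\deg k}$.

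Let $\Theta$ consist of the encoder realization $f$ and the $o(n)$ letters $\tilde Y_k$ with $\deg k>R_n$. Substituting these letters into $\hat g$ makes it sparse. Let $\mu$ be the law of $(S,\tilde Y)$ given $\Theta$.

By (F1), $H(S,\tilde Y|\Theta)\ge H(S,Y|f)-o(n)$. The expectations of $\log P_f(S,\tilde Y)$ and $\log P'_{\hat g}(S,\tilde Y)$ differ by $o(n)$ from those of $\log P_f(S,Y)$ and $\log P'_{g^0}(S,Y)$. Therefore
$$\mathbb E\big[D(\mu\|P_f)+D(\mu\|P'_{\hat g})\big]=o(n),$$
and Proposition 8 gives (M1). ∎

## IV. Some Illustrations of Theorems 1 and 2

### A. The $L$-ary System

Let the jammer alter a fraction $\delta\in(0,1-1/L)$ of the symbols of an $L$-ary word, and let the user cost be constant. Take $q$ to be the symmetric channel with error probability $\delta$. Conditions (R1), (N), (B) and (M2) all hold. Take any source whose entropy exceeds $C$, with Hamming distortion, so that the system is regular.

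In (M1), the columns of $\imath$ are distinct, so $g_1$ is injective. A source letter outside the range of $g_1$ would give a constant row of $\imath$, so $g_1$ is onto. Since $f_1$ must produce the uniform input, (M1) holds exactly when the source is uniform on $L$ letters. Every other such source has a constant gap in both games.

Theorem 1 also applies to the noisy binary channel of [4], when the noise and jamming probabilities lie in $(0,1/2)$. Among binary sources with entropy above $C$, the symmetric one is the only one for which Bernoulli jamming is asymptotically an equilibrium strategy.

### B. Bandwidth Mismatch

Group $m$ fair source bits and $l$ uses of the binary channel of Section IV-A into single letters, and suppose $l(\log2-h(\delta))<m\log2$, where $h$ is the binary entropy. The matrices $e^{\imath(f_1(s),y)}$ and $e^{\jmath(s,g_1(y))}$ in (M1) would have ranks $2^l$ and $2^m$. So (M1) fails whenever $l\ne m$.

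Worst-case distortion is at least average distortion. Theorem 2 therefore places the combinatorial problem of [7] strictly above its Shannon limit at every such rational ratio, for compression as well as expansion.

### C. Equal Information Densities without Matching

Let $W$ be a binary symmetric channel with crossover probability $\delta\in(0,1/2)$. Put $\rho_X(x)=x$ and $P_U=w\in(0,1/2)$. Let the source be Bernoulli with parameter $w(1-\delta)+(1-w)\delta$, under Hamming distortion.

Then $D^*=\delta$ and $\jmath$ is the transpose of $\imath$. The source and channel information densities thus have the same distribution. Let $Y=J$, with cost
$$\rho_J(y|x)=P_J+D(W(\cdot|x)\|Q)-\imath(x,y).$$
The system is regular and satisfies (N), (B) and (M2). However, no function of one source letter is Bernoulli$(w)$. So (M1) fails, and both theorems give a constant gap.

## V. Discussion

The sufficiency of matching is essentially the theorem of [4]. We read that theorem with two amendments. Its appeal to [1] requires $I(S;\hat S)=I(X;Y)$. Its jammer cost should average over $p_{S|X}$ in place of $p_Sp_{X|S}$. Conditions (M1) and (M2) incorporate both.

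Several ideas in the proofs have earlier sources. The two-level jammer is modeled on the two-channel reduction of [8]. The moments in Part C are weighted homomorphism counts, used as in Lovász's cancellation law [13]. Conditioning on a few large singular directions follows the decompositions of low-complexity measures of Eldan [14]. Claim 9 uses the standard tensorization argument for less noisy channels.

Some assumption on the jammer's power is needed. If the jammer cannot affect the channel, separation gives approximate equilibria for every source. Likewise, the random code in Part E attains $D^*$ in the block game once a key is allowed.

Our constants come from compactness arguments and are not explicit. We do not determine the upper value of an unmatched game. Nor do we treat Gaussian systems, linearly dependent rows, or block games with additional channel noise.

## VI. Conclusion

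For regular finite-alphabet systems, matching is necessary as well as sufficient in two jamming games. Under an average cost and condition (N), it characterizes when an i.i.d. jammer is asymptotically an equilibrium strategy. In the keyless block game with a balanced cost, it characterizes when an asymptotic equilibrium exists at all. In both cases, whenever long codes achieve such an equilibrium, an uncoded scheme does too.
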